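\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rk}{rk}

\title{A short proof of local Lipschitz continuity for interpolated
zigzag persistence via linear relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding linearly interpolated values on a simplicial complex produces a zigzag persistence
diagram with real endpoints. Ferrari, Bannwart and Biagetti proved that this diagram is a locally
Lipschitz function of the values, away from an explicit null set. Their proof follows the individual
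insertions and deletions of simplices as they change order, appear and cancel. We give a shorter
proof of the full theorem that does not follow them. Across a suitable time window, a zigzag induces
a linear relation on homology that depends only on its first and last complexes. These relations fix
the number of diagram points in each box of a grid, and the matching can be read off. The only
result from persistence theory that we use is the interval decomposition that defines the diagram.
The proof also gives an explicit local Lipschitz constant, which cannot be lowered in general.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Zigzag persistent homology \cite{CdS} records the lifetimes of homology classes in a complex that
both gains and loses simplices. To use it in gradient-based learning, one needs these lifetimes to
vary regularly with the data. Ferrari, Bannwart and Biagetti \cite{FBB} give each simplex a value at
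each integer time, interpolate linearly, and keep the simplex while its value exceeds a threshold.
Their main theorem \cite[Thm.~3.9]{FBB} says that the resulting diagram is locally Lipschitz in the
values, for the bottleneck distance, outside a set $\mathcal N_p$ of measure zero.

The difficulty is that a small perturbation changes the combinatorics of the zigzag. Simultaneous
events can separate in many orders. A value that just touches the threshold can produce two new
events, so even the length of the zigzag is not locally constant. The proof in \cite{FBB}, the only
earlier one known to us, treats these changes one at a time. It transposes adjacent events using the
diamond principle, removes cancelling pairs, and glues the lifts attached to the possible orderings.

We instead compare two zigzags only at a few fixed times, at which they have the same homology. In
Section~\ref{sec:relations}, a short computation with chains gives the linear relation that a zigzag
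induces between two consecutive such times (Lemma~\ref{lem:ends}). The answer involves neither the
order nor the number of the events in between. In Section~\ref{sec:contacts}, a slope estimate
locates the endpoints of the bars. Section~\ref{sec:lipschitz} combines the two facts into the
theorem of \cite{FBB}, with the same exclusion set and an explicit constant
(Theorem~\ref{thm:main}). Appendix~\ref{app:related} describes the earlier work on which the
argument draws, and Appendix~\ref{app:theory} contains all the proofs.

\section{Background}
\label{sec:bg}

Section~\ref{sec:zigzag} fixes notation for zigzag persistence, and Section~\ref{sec:interp} recalls
the construction of \cite{FBB}. Throughout, $K$ is a finite simplicial complex, $p,N\in\mathbb N$,
the threshold is $\epsilon>0$, and coefficients lie in a field $\mathbb F$.

\subsection{Zigzag persistent homology}
\label{sec:zigzag}

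\paragraph{Homology of subcomplexes.}
Let $K^{(p)}$ be the set of simplices of $K$ of dimension $p$ or $p+1$. For a subcomplex $A$, we
view the cycles $Z_p(A)$ and the boundaries $B_p(A)$ as subspaces of the chain space $C_p(K)$. They
depend only on $A\cap K^{(p)}$, and so does $H_p(A)=Z_p(A)/B_p(A)$.

\paragraph{Zigzag modules.}
A \emph{zigzag filtration} $A_0\leftrightarrow\dots\leftrightarrow A_n$ is a sequence of
subcomplexes in which each arrow is an inclusion, in one direction or the other. Applying $H_p$
gives a \emph{zigzag module} $V_0\leftrightarrow\dots\leftrightarrow V_n$ of finite-dimensional
vector spaces and linear maps. Every such module is isomorphic to a finite direct sum of
\emph{interval modules} $\mathbb I_{[a,c]}$, and the multiset of intervals is unique
\cite{Gabriel,CdS}. Here $\mathbb I_{[a,c]}$ is $\mathbb F$ at the nodes $a,\dots,c$, with identity
maps between them, and is zero elsewhere.

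\paragraph{Diagrams.}
Suppose that $A_0=A_n=\emptyset$ and that the step $A_{i-1}\leftrightarrow A_i$ carries a time
$t_i$, with $t_1\le\dots\le t_n$. The \emph{persistence diagram} is the multiset with one point
$(t_a,t_{c+1})$ for each summand $\mathbb I_{[a,c]}$. The \emph{bottleneck distance} $d_B(D,D')$ is
the least $r\ge0$ for which some partial matching of $D$ with $D'$ pairs points at
$\ell^\infty$-distance at most $r$, and leaves unmatched only points within $r$ of the diagonal. It
is a finite pseudometric on these diagrams.

\subsection{Diagrams from interpolated filtering functions}
\label{sec:interp}

\paragraph{Filtering functions.}
Let $FF_N(K)$ be the set of real families $v=(v(\sigma)_k)$, indexed by $\sigma\in K$ and
$0\le k\le N+1$, such that $v(\sigma)_0=v(\sigma)_{N+1}=0$ and $v(\sigma)_k\ge v(\tau)_k$ whenever
$\sigma\subseteq\tau$. This set is convex, and we give it the sup norm. Let
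$\hat v_\sigma:\mathbb R\to\mathbb R$ be the piecewise-linear interpolation of
$k\mapsto v(\sigma)_k$, extended by zero outside $[0,N+1]$. Then
$|\hat u_\sigma(t)-\hat v_\sigma(t)|\le\|u-v\|_\infty$ for all $t$.

\paragraph{The associated zigzag.}
The complex at time $t$ is
\[
K_t(v):=\{\sigma\in K:\ \hat v_\sigma>\epsilon\text{ on }(t,t+\eta)\text{ for some }\eta>0\}.
\]
Each simplex is present on a finite union of bounded intervals, closed on the left and open on the
right. The successive complexes and their jump times form the sequence $S(v)$ of
\cite[App.~C.3]{FBB}. A jump from $A$ to $A'$ is split into \emph{events}, all carrying the time of
the jump: the simplices of $A'\setminus A$ are inserted and those of $A\setminus A'$ are deleted,
one by one. Their order is set by any fixed rule that inserts faces before cofaces and deletes
cofaces before faces.\footnote{Each intermediate set is then a union of two complexes: what remains
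of $A$, and $A\cap A'$ together with the simplices inserted so far.}
This gives a zigzag filtration with empty ends, whose diagram we denote by
\[
D(v):=\mathrm{PH}_p(S(v)).
\]
If $\ell_v(s)$ is the number of events with time at most $s$, then the complex at node $\ell_v(s)$
is $K_s(v)$. By continuity of $\hat v_\sigma$,
\begin{equation}
\label{eq:sign}
\hat v_\sigma(t)\ne\epsilon\quad\Longrightarrow\quad
\sigma\text{ has no event at time }t,\ \text{ and }\
\bigl(\sigma\in K_t(v)\iff\hat v_\sigma(t)>\epsilon\bigr).
\end{equation}

\begin{definition}[Exclusion set {\cite[App.~C.6]{FBB}}]
\label{def:exclusion}
The set $\mathcal N_p$ consists of those $v\in FF_N(K)$ for which some $\sigma\in K$ and
$k\in\{1,\dots,N\}$ satisfy $v(\sigma)_k=\epsilon$ and one of the following:
\begin{enumerate}
\item[(N1)] $\dim\sigma=p$ and $v(\sigma)_{k-1},v(\sigma)_{k+1}>\epsilon$;
\item[(N2)] $\dim\sigma=p+1$ and $v(\sigma)_{k-1},v(\sigma)_{k+1}<\epsilon$;
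\item[(N3)] $\sigma\in K^{(p)}$ and $v(\sigma)_{k+1}=\epsilon$.
\end{enumerate}
\end{definition}

The three cases give the sets $\mathcal N_p^{\epsilon+}$, $\mathcal N_{p+1}^{\epsilon-}$ and
$\mathcal N_{p,p+1}^{\epsilon,\epsilon}$ of \cite{FBB}. The narrower ranges of $k$ written there for
(N1) and (N3) hold automatically, because the boundary values are $0<\epsilon$.

\section{Theoretical contributions}

\subsection{Counting bars via linear relations}
\label{sec:relations}

The maps of a zigzag module cannot in general be composed, but their graphs can be composed as
relations.

\begin{definition}[Induced relation, cf.\ {\cite[Ex.~2.8]{HM}}]
Let $V_0\leftrightarrow\dots\leftrightarrow V_n$ be a zigzag module and $i\le j$. The subspace
$R_{i,j}\subseteq V_i\times V_j$ consists of the pairs $(x_i,x_j)$ that extend to a sequence
$x_i,x_{i+1},\dots,x_j$, with $x_k\in V_k$, in which each arrow sends the vector at its tail to the
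vector at its head. The \emph{rank} of a linear relation $R$ is
\[
\rk R:=\dim\{x:(x,y)\in R\text{ for some }y\}-\dim\{x:(x,0)\in R\}.
\]
\end{definition}

By concatenating sequences, $R_{i,k}$ is the composite of the relations $R_{i,j}$ and $R_{j,k}$
whenever $i\le j\le k$. As in ordinary persistence, ranks count bars.

\begin{lemma}
\label{lem:rank}
The number of summands $\mathbb I_{[a,c]}$ with $a\le i\le j\le c$ is $\rk R_{i,j}$.
\end{lemma}

The next lemma is the central step. It gives a condition under which the relation can be computed
from the two ends of the filtration.

\begin{lemma}
\label{lem:ends}
Let $A=A_0\leftrightarrow\dots\leftrightarrow A_n=A'$ be a zigzag filtration such that
\begin{enumerate}
\item[(i)] a $p$-simplex that lies in both $A$ and $A'$ lies in every $A_i$;
\item[(ii)] a $(p+1)$-simplex that lies in neither $A$ nor $A'$ lies in no $A_i$.
\end{enumerate}
Then the relation induced between $H_p(A)$ and $H_p(A')$ is
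\[
R_{0,n}=\{([z],[z]):\ z\in Z_p(A)\cap Z_p(A')\}.
\]
In particular, it depends only on $A\cap K^{(p)}$ and $A'\cap K^{(p)}$.
\end{lemma}

All other simplices may enter and leave in any order and any number of times. In our application,
(i) holds because (N1) is excluded, and (ii) because (N2) is excluded.

\subsection{Locating endpoints via contact times}
\label{sec:contacts}

Excluding (N3) controls where bars can begin and end.

\begin{definition}[Contact]
A \emph{contact} of $v\in FF_N(K)$ is a pair $(\sigma,k)\in K^{(p)}\times\{0,\dots,N\}$ such that
$\hat v_\sigma(T)=\epsilon$ for some $T\in[k,k+1]$. Any such $T$ is a \emph{contact time} of $v$.
\end{definition}

Let $v\notin\mathcal N_p$. At a contact $(\sigma,k)$, the slope of $\hat v_\sigma$ on $[k,k+1]$ is
non-zero, since otherwise (N3) would hold. Hence $v$ has finitely many contact times, and we may set
\[
\lambda(v):=\max_{(\sigma,k)\text{ contact of }v}\ \frac1{|v(\sigma)_{k+1}-v(\sigma)_k|},
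\]
with $\lambda(v):=0$ if there are no contacts.

\begin{lemma}
\label{lem:contact}
Let $v\in FF_N(K)\setminus\mathcal N_p$ and $\Lambda>\lambda(v)$. For all $u\in FF_N(K)$
sufficiently close to $v$:
\begin{enumerate}
\item[(i)] $u\notin\mathcal N_p$ and $\lambda(u)\le\Lambda$;
\item[(ii)] each coordinate of each point of $D(u)$ is within $\lambda(v)\|u-v\|_\infty$ of a
contact time of $v$.
\end{enumerate}
\end{lemma}

\subsection{Local Lipschitz continuity}
\label{sec:lipschitz}

Draw a grid in the plane whose lines separate the contact times of $v$. For $u$ near $v$,
Lemmas~\ref{lem:rank} and~\ref{lem:ends} show that $D(u)$ and $D(v)$ have equally many points in
each box above the diagonal, and Lemma~\ref{lem:contact} says where in the box those points lie.
This gives the following estimate.

\begin{proposition}
\label{prop:pointwise}
Let $v\in FF_N(K)\setminus\mathcal N_p$. For all $u\in FF_N(K)$ sufficiently close to $v$,
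\[
d_B(D(u),D(v))\le\lambda(v)\,\|u-v\|_\infty.
\]
\end{proposition}

How close $u$ must be depends on $v$, but the constant is locally bounded. We can therefore apply
the estimate at every point of a segment, and obtain the theorem of \cite{FBB} with an explicit
constant.

\begin{theorem}
\label{thm:main}
The map $\mathrm{PH}_p\circ S$ is locally Lipschitz on $FF_N(K)\setminus\mathcal N_p$, for the sup
norm and the bottleneck distance. More precisely, for every $v\in FF_N(K)\setminus\mathcal N_p$ and
every $\Lambda>\lambda(v)$, there is a neighbourhood $U$ of $v$ in $FF_N(K)$ such that
\[
d_B(D(w),D(w'))\le\Lambda\,\|w-w'\|_\infty\qquad\text{for all }w,w'\in U.
\]
\end{theorem}

Example~\ref{ex:sharp} shows that $\lambda(v)$ cannot in general be replaced by a smaller number.

\section{Conclusions}

The local Lipschitz theorem of \cite{FBB} follows from one computation with chains, one slope
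estimate and a count of points in boxes. Each part of the exclusion set has a single role: avoiding
(N1) keeps common cycles present, avoiding (N2) prevents extra boundaries, and avoiding (N3) keeps
the slopes at contacts non-zero. As in \cite{FBB}, the condition is only sufficient, and we make no
claim about the points of $\mathcal N_p$.

\subsection*{AI use statement}

This paper, including its proofs, was written by an AI model.

\begin{thebibliography}{99}

\bibitem{Bj} H.~B. Bjerkevik.
On the stability of interval decomposable persistence modules.
\emph{Discrete Comput. Geom.} 66 (2021), 92--121.

\bibitem{BL} M.~B. Botnan and M.~Lesnick.
Algebraic stability of zigzag persistence modules.
\emph{Algebr. Geom. Topol.} 18 (2018), 3133--3204.

\bibitem{BH} D.~Burghelea and S.~Haller.
Topology of angle valued maps, bar codes and Jordan blocks.
\emph{J. Appl. Comput. Topol.} 1 (2017), 121--197.

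\bibitem{CdS} G.~Carlsson and V.~de~Silva.
Zigzag persistence.
\emph{Found. Comput. Math.} 10 (2010), 367--405.

\bibitem{CdSKM} G.~Carlsson, V.~de~Silva, S.~Kali\v{s}nik and D.~Morozov.
Parametrized homology via zigzag persistence.
\emph{Algebr. Geom. Topol.} 19 (2019), 657--700.

\bibitem{CdSM} G.~Carlsson, V.~de~Silva and D.~Morozov.
Zigzag persistent homology and real-valued functions.
In \emph{Proc. 25th Symposium on Computational Geometry} (2009), 247--256.

\bibitem{CEH} D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer.
Stability of persistence diagrams.
\emph{Discrete Comput. Geom.} 37 (2007), 103--120.

\bibitem{DH} T.~K. Dey and T.~Hou.
On association between absolute and relative zigzag persistence.
arXiv:2110.06315, 2021.

\bibitem{FBB} E.~M. Ferrari, C.~Bannwart and M.~Biagetti.
A differentiability framework for zigzag persistent homology via linear interpolation.
arXiv:2609.39242, 2026.

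\bibitem{Gabriel} P.~Gabriel.
Unzerlegbare Darstellungen I.
\emph{Manuscripta Math.} 6 (1972), 71--103.

\bibitem{HM} H.~Hang and W.~Mio.
Correspondence modules and persistence sheaves: a unifying perspective on one-parameter persistent
homology. arXiv:2006.08557, 2020.

\bibitem{KM} W.~Kim and F.~M\'emoli.
Generalized persistence diagrams for persistence modules over posets.
\emph{J. Appl. Comput. Topol.} 5 (2021), 533--581.

\end{thebibliography}

\appendix

\section{Related work}
\label{app:related}

\paragraph{The original proof.}
The construction, the exclusion set and the theorem are due to Ferrari, Bannwart and Biagetti. Their
proof \cite[App.~C.1 and~C.6]{FBB} introduces extended representations of sequences and proves four
lemmas, on transpositions, ties, dimension reduction and detours. It then modifies the filtering
function outside $K^{(p)}$, tracks three kinds of crossing, builds a lift for each admissible
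ordering, and checks that the lifts agree where the ordering changes along a segment. We keep from
it the observation that only dimensions $p$ and $p+1$ matter, the different roles of those two
dimensions, and the use of a segment. Lemma~\ref{lem:ends} takes the place of the transposition, tie
and detour lemmas. The representations, tracked crossings and lifts are then not needed.

\paragraph{Linear relations and ranks.}
Burghelea and Haller \cite{BH} use linear relations to study circle-valued maps, and Hang and Mio
\cite{HM} treat zigzag modules as modules of relations. Lemma~\ref{lem:rank} is a form of the known
fact that a generalized rank counts the bars containing an interval \cite{KM}. We include its proof
for completeness.

\paragraph{Mayer--Vietoris diamonds.}
The computation in Lemma~\ref{lem:ends} is the classical one showing that
$H_p(A\cap A')\to H_p(A)\oplus H_p(A')\to H_p(A\cup A')$ is exact. The same exactness underlies the
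diamond principle of Carlsson and de~Silva \cite{CdS}, which Dey and Hou \cite{DH} iterate to
reorder filtrations in which no simplex is reinserted. We apply the computation once to a whole
portion of the zigzag, where reinsertions may occur.

\paragraph{Stability.}
Counting points in boxes, matching very close diagrams and then moving along a segment is the scheme
of Cohen-Steiner, Edelsbrunner and Harer \cite{CEH}. Proposition~\ref{prop:pointwise} corresponds to
their Easy Bijection Lemma. Counts in rectangles are used for levelset zigzags in \cite{CdSKM}.
Stability theorems for levelset zigzags \cite{CdSM} and for interleaved zigzag modules \cite{BL,Bj}
are known, but our proof uses none of them.

\section{Theoretical details}
\label{app:theory}

\subsection{Proofs of Section~\ref{sec:relations}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Both dimensions in the definition of $\rk R_{i,j}$ are invariant under isomorphisms of modules and
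additive over direct sums. So it suffices to consider a single $\mathbb I_{[a,c]}$. If $[a,c]$
contains $i$ and $j$, then $R_{i,j}$ is the diagonal of $\mathbb F\times\mathbb F$, of rank $1$.
Otherwise $V_i=0$ or $V_j=0$. In either case the two spaces in the definition coincide, and the rank
is $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
Let $z\in Z_p(A)\cap Z_p(A')$. By (i), $z$ is a cycle of every $A_i$. Its classes form a sequence
compatible with the arrows, so $([z],[z])\in R_{0,n}$.

Conversely, let $[z_0],\dots,[z_n]$ be compatible with the arrows, with $z_i\in Z_p(A_i)$. Each
$z_{i-1}-z_i$ is a boundary in the larger of $A_{i-1}$ and $A_i$. By (ii), every $(p+1)$-simplex of
that complex lies in $A$ or in $A'$. Summing over $i$ therefore gives
\[
z_0-z_n=\partial\gamma+\partial\gamma'
\qquad\text{with }\gamma\in C_{p+1}(A),\ \gamma'\in C_{p+1}(A').
\]
The chain $z:=z_0-\partial\gamma=z_n+\partial\gamma'$ lies in $Z_p(A)\cap Z_p(A')$. It represents
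$[z_0]$ in $H_p(A)$ and $[z_n]$ in $H_p(A')$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:contacts}}

\begin{proof}[Proof of Lemma~\ref{lem:contact}]
If $\hat v_\sigma$ avoids $\epsilon$ on the compact interval $[k,k+1]$, so does $\hat u_\sigma$ for
$u$ near $v$. Hence, for $u$ near $v$, every contact of $u$ is a contact of $v$.

(i) Making the inequalities in (N1) and (N2) non-strict adds only functions that satisfy (N3) at $k$
or $k-1$. So $\mathcal N_p$ is a finite union of closed sets, and $u\notin\mathcal N_p$ for $u$ near
$v$. Moreover, $\lambda(u)$ is at most the maximum of $|u(\sigma)_{k+1}-u(\sigma)_k|^{-1}$ over the
contacts of $v$, which tends to $\lambda(v)$ as $u\to v$.

(ii) An event of a simplex outside $K^{(p)}$ induces the identity on $H_p$, and no interval summand
can begin or end across an isomorphism. Each coordinate $t$ of a point of $D(u)$ is therefore the
time of an event of some $\sigma\in K^{(p)}$, and $\hat u_\sigma(t)=\epsilon$ by \eqref{eq:sign}.
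Choose $k\in\{0,\dots,N\}$ with $t\in[k,k+1]$. Then $(\sigma,k)$ is a contact of $u$, hence of $v$,
so $\hat v_\sigma(T)=\epsilon$ for some $T\in[k,k+1]$. As $\hat v_\sigma$ is affine on this
interval,
\[
|t-T|\le\lambda(v)\,|\hat v_\sigma(t)-\hat v_\sigma(T)|
=\lambda(v)\,|\hat v_\sigma(t)-\hat u_\sigma(t)|
\le\lambda(v)\,\|u-v\|_\infty.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:lipschitz}}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Let $T_1<\dots<T_m$ be the contact times of $v$. If there are none, all diagrams near $v$ are empty
by Lemma~\ref{lem:contact}(ii). Otherwise fix real numbers
\[
s_0<T_1<s_1<\dots<T_m<s_m,
\]
and put $W_i:=[s_{i-1},s_i]$.

\medskip\noindent\textbf{Step 1 (signs).}
We claim that, for $1\le i\le m$,
\begin{equation}
\label{eq:window}
\begin{aligned}
\dim\sigma=p,\quad \hat v_\sigma>\epsilon\text{ at both ends of }W_i
&\quad\Longrightarrow\quad\hat v_\sigma>\epsilon\text{ on }W_i,\\
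\dim\sigma=p+1,\quad \hat v_\sigma<\epsilon\text{ at both ends of }W_i
&\quad\Longrightarrow\quad\hat v_\sigma<\epsilon\text{ on }W_i.
\end{aligned}
\end{equation}
On $W_i$, the function $\hat v_\sigma$ can equal $\epsilon$ only at $T_i$, so the inequality holds
on $W_i\setminus\{T_i\}$ by the intermediate value theorem. If it failed at $T_i$, then
$\hat v_\sigma(T_i)=\epsilon$ would be a strict local minimum in the first case, and a strict local
maximum in the second. Since $\hat v_\sigma$ is affine between consecutive integers, $T_i$ would be
an integer $k$ satisfying (N1) or (N2), respectively. This proves the claim.

The conclusions of \eqref{eq:window} are finitely many strict inequalities on compact sets. Take $u$
so close to $v$ that they also hold for $\hat u_\sigma$, and that $\hat u_\sigma(s_i)-\epsilon$ has
the same non-zero sign as $\hat v_\sigma(s_i)-\epsilon$ for all $\sigma\in K^{(p)}$ and
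$0\le i\le m$.

\medskip\noindent\textbf{Step 2 (counting).}
By \eqref{eq:sign} and Step~1, we have $K_{s_i}(u)\cap K^{(p)}=K_{s_i}(v)\cap K^{(p)}$ for all $i$.
Consider the portion of the filtration of $u$ from node $\ell_u(s_{i-1})$ to node $\ell_u(s_i)$,
whose events have times in $W_i$. A $p$-simplex present at both ends, or a $(p+1)$-simplex absent at
both ends, has no event in this portion, again by \eqref{eq:sign} and Step~1. So
Lemma~\ref{lem:ends} applies to it, and likewise to the corresponding portion for $v$.

It follows that $u$ and $v$ induce the same relation between $H_p(K_{s_{i-1}}(v))$ and
$H_p(K_{s_i}(v))$. By composition, they induce the same relation between $H_p(K_{s_i}(v))$ and
$H_p(K_{s_j}(v))$ for all $i\le j$. The interval of a summand $\mathbb I_{[a,c]}$ for $u$ contains
$\ell_u(s_i)$ and $\ell_u(s_j)$ exactly when $t_a\le s_i$ and $t_{c+1}>s_j$. By
Lemma~\ref{lem:rank}, the numbers
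\[
\rho(i,j):=\#\{(b,d)\in D(u):\ b\le s_i,\ d>s_j\},\qquad 0\le i\le j\le m,
\]
are therefore unchanged when $u$ is replaced by $v$. Put
$Q_{ij}:=(s_{i-1},s_i]\times(s_{j-1},s_j]$. For $1\le i<j\le m$, both diagrams thus have exactly
\[
\rho(i,j-1)-\rho(i-1,j-1)-\rho(i,j)+\rho(i-1,j)
\]
points in $Q_{ij}$, counted with multiplicity.

\medskip\noindent\textbf{Step 3 (matching).}
Put $r:=\lambda(v)\|u-v\|_\infty$. Take $u$ also so close to $v$ that Lemma~\ref{lem:contact}(ii)
holds and $r<\min_{i,j}|s_i-T_j|$. Every point $(b,d)$ of $D(u)$ is then within $r$ of some
$(T_i,T_j)$, and so lies in $Q_{ij}$. Here $i\le j$, because $b\le d$. By the same lemma with $u=v$,
every point of $D(v)$ equals some $(T_i,T_j)$ with $i\le j$.

In each $Q_{ij}$ with $i<j$, match the points of the two diagrams by any bijection, which exists by
Step~2. Matched points are within $r$ of each other. Each remaining point is within $r$ of a
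diagonal point $(T_i,T_i)$. Hence $d_B(D(u),D(v))\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:contact}(i), there is a ball $U$ about $v$ in $FF_N(K)$ that misses
$\mathcal N_p$ and on which $\lambda\le\Lambda$. It is convex. Given $w,w'\in U$, put
\[
w_x:=(1-x)w+xw',\qquad f(x):=d_B(D(w),D(w_x)),\qquad C:=\Lambda\|w-w'\|_\infty
\]
for $x\in[0,1]$. For each $x$, the triangle inequality and Proposition~\ref{prop:pointwise} at $w_x$
give
\begin{equation}
\label{eq:segment}
|f(y)-f(x)|\le C\,|y-x|\qquad\text{for all }y\in[0,1]\text{ sufficiently close to }x.
\end{equation}
So $f$ is continuous, and $\{x\in[0,1]:f(x)\le Cx\}$ is a closed set containing $0$. Its largest
element is $1$, since otherwise \eqref{eq:segment} would supply a larger one. Thus $f(1)\le C$, as
required.
\end{proof}

\subsection{Sharpness of the constant}

\begin{example}
\label{ex:sharp}
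Let $K$ be a single vertex, $p=0$, $N=2$, and $v=(0,\alpha,\beta,0)$ with
$0<\alpha<\epsilon<\beta$. Then $v\notin\mathcal N_0$. Its two contacts have slopes $\beta-\alpha$
and $-\beta$, so $\lambda(v)=1/(\beta-\alpha)$, and
\[
D(v)=\Bigl\{\Bigl(1+\frac{\epsilon-\alpha}{\beta-\alpha},\ 3-\frac\epsilon\beta\Bigr)\Bigr\}.
\]
For small $\delta>0$, passing to $u=(0,\alpha+\delta,\beta+\delta,0)$ moves the birth time by exactly
$\delta/(\beta-\alpha)$, while the point stays a fixed distance from the diagonal. Hence
$d_B(D(u),D(v))\ge\lambda(v)\|u-v\|_\infty$, and Proposition~\ref{prop:pointwise} holds with
equality.
\end{example}

\end{document}
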